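# Static–Dynamic Equivalence for Quadratic-Form Optimal Transport without Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic-form optimal transport (QOT) assigns costs to pairs of particles and includes Gromov–Wasserstein transport. Ying, Zeng, Zhou and Zhang (2026) showed that, for a Lagrangian convex in the velocity, its static and dynamic forms agree and dominate a Benamou–Brenier form. Their argument takes a family of minimizing paths, averages the velocities, and applies Jensen's inequality. We give a proof with none of these steps. At an irrational time $t$, a point $\alpha+t\beta$ with rational $\alpha,\beta$ determines $\beta$, so one explicit velocity field drives every rational polygon. Sending each pair along a nearly optimal polygon proves the equality and the inequality together. Minimizers need not exist, and the convexity hypothesis is not used.

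## 1 Introduction

Optimal transport (OT) can be described by a coupling of two distributions or by a flow between them (Benamou and Brenier, 2000). Gromov–Wasserstein transport (GW-OT; Mémoli, 2011) and, more generally, QOT (Wang and Zhang, 2025) are defined through couplings. Ying et al. (2026a) gave QOT a dynamic form by letting pairs of particles travel under a Lagrangian. Their main result, Theorem 4.1, states that
$$\mathrm{QOT}_S=\mathrm{QOT}_D\ge \mathrm{QOT}_{BB}$$
for sufficiently regular Lagrangians that are convex in the velocity.

A proof has to overcome two obstacles. Good paths must be chosen measurably in their endpoints. These paths may then cross, whereas a flow has only one velocity at each place and time. Ying et al. take a family of minimizers as given, and resolve the crossings by averaging.

We remove both obstacles by choosing different paths. The note makes the following contributions.

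- We write down one velocity field that serves for all marginals and all Lagrangians.
- We prove both parts of the theorem by a single construction, without an existence theorem, a measurable selection theorem, conditional expectation or Jensen's inequality.
- We obtain the conclusion without convexity and without attainment of the path action.

Ying et al. leave their regularity conditions unspecified. Section 4.2 makes ours explicit, and Appendix B compares the scope of the two proofs.

## 2 Related works

**Averaging of velocities.** The standard passage from random paths to a flow takes the conditional mean of the velocity (Ambrosio et al., 2008, Chapter 8). It underlies flow matching (Lipman et al., 2023; Ying et al., 2026b) and rectified flow (Liu, 2022). The closest proofs to that of Ying et al. (2026a) are those of Cavagnari et al. (2020, Proposition 7.5), Du et al. (2026) and Peyré (2026, Appendix E.2). All of them average and use convexity. This is the simplest earlier route we know, and we recall it in Appendix B.2.

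**Paths that do not cross.** For suitable strictly convex Lagrangians, position determines velocity along an optimal transport (Bernard and Buffoni, 2007). This does not apply here, since a product $\gamma\otimes\gamma$ need not be optimal among all couplings of pairs. We obtain the same property from arithmetic instead.

**Polygons and atomic flows.** Polygonal approximation, and selecting the first good entry of a list, are classical devices. Our refinement near the endpoints follows the dyadic trees of branched transport (Xia, 2003; Brasco et al., 2011). A single differential equation with a dense set of solutions recalls Rubel (1981). We do not know an earlier use of the field (5) to compare transport problems.

## 3 Preliminaries

**Pairs.** Let $\mu_0,\mu_1$ be probability measures on a Borel set $\mathcal X\subset\mathbb R^d$, and let $\Pi(\mu_0,\mu_1)$ be the set of their couplings. Put $\Omega=\mathcal X^2\subset\mathbb R^n$, where $n=2d$. For a coupling $\gamma$, the symbol $\mathbb E_\gamma$ denotes expectation over independent samples $(x_0,x_1)$ and $(y_0,y_1)$ from $\gamma$. The initial and final pairs are
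$$a=(x_0,y_0)\sim\mu_0\otimes\mu_0,\qquad b=(x_1,y_1)\sim\mu_1\otimes\mu_1 .$$

**Flows.** A flow consists of a weakly continuous curve $(\pi_t)_{t\in[0,1]}$ of probability measures on $\Omega$ and a Borel field $u$ with finite flux $\int_0^1\!\int|u_t|\,d\pi_t\,dt$. It must solve $\partial_t\pi_t+\nabla\cdot(\pi_tu_t)=0$, meaning that for all $\varphi\in C_c^1([0,1]\times\mathbb R^n)$,
$$\int\varphi_1\,d\pi_1-\int\varphi_0\,d\pi_0=\int_0^1\!\!\int(\partial_t\varphi_t+u_t\cdot\nabla\varphi_t)\,d\pi_t\,dt. \tag{1}$$
The measures $\pi_t$ may be singular, as may the mixtures of moving Dirac masses used by Ying et al.

## 4 Dynamic QOT

This section recalls the three problems of Ying et al. (2026a) and states the theorem. Proofs are collected in Appendix A.

### 4.1 Static and dynamic form

**Path action.** A path is a Lipschitz curve $\omega:[0,1]\to\Omega$. For a Lagrangian $\mathcal L(t,w,v)$ on $[0,1]\times\Omega\times\mathbb R^n$, set
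$$J(\omega)=\int_0^1\mathcal L(t,\omega_t,\dot\omega_t)\,dt,\qquad \mathcal A(a,b)=\inf\{J(\omega):\omega_0=a,\ \omega_1=b\}.$$
A curve that leaves $\Omega$ is given action $+\infty$.

**Static form.** The static problem uses $\mathcal A$ as its cost:
$$\mathrm{QOT}_S=\inf_{\gamma\in\Pi(\mu_0,\mu_1)}\mathbb E_\gamma\,\mathcal A(a,b). \tag{2}$$

**Dynamic form.** A family of travelling pairs is a Borel map $(t,a,b)\mapsto W_t(a,b)$ that is almost surely a path from $a$ to $b$. The dynamic problem optimizes the coupling and the family together:
$$\mathrm{QOT}_D=\inf_{\gamma,\,W}\mathbb E_\gamma\,J(W). \tag{3}$$
This is equation (10) of Ying et al., with the conditional measures $\delta_{W_t(a,b)}$ integrated out.

**BB-form.** The Benamou–Brenier problem ranges over flows from $\mu_0\otimes\mu_0$ to $\mu_1\otimes\mu_1$:
$$\mathrm{QOT}_{BB}=\inf_{\pi,\,u}\int_0^1\!\!\int\mathcal L(t,w,u_t(w))\,d\pi_t(w)\,dt. \tag{4}$$

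**Theorem 4.1.** *Under the regularity conventions (R1)–(R3) below, $\mathrm{QOT}_S=\mathrm{QOT}_D\ge\mathrm{QOT}_{BB}$, whether or not $\mathcal L$ is convex in $v$.*

### 4.2 Regularity

Write $\mathcal A_\varepsilon$ for the path action of the Lagrangian $\mathcal L+\varepsilon|v|$.

- **(R1)** $\mathcal X$ is open, or convex with nonempty interior.
- **(R2)** $\mathcal L$ is finite, nonnegative and upper semicontinuous.
- **(R3)** $\mathbb E_\gamma\mathcal A_1<\infty$ whenever $\mathbb E_\gamma\mathcal A<\infty$.

Every convex set that carries a probability density satisfies (R1). Every continuous Lagrangian that is bounded below satisfies (R2) after a constant is added.

Condition (R3) serves only to make the flux finite. It is automatic when $\mathcal L\ge\frac12|v|^2$, since then $|v|\le\mathcal L+\frac12$ and $\mathcal A_1\le2\mathcal A+\frac12$. It also holds when there are minimizers of finite mean length, which is the integrability used to average their velocities. Appendix B.1 checks the GW-type Lagrangians of Ying et al.

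**Other classes of paths.** The theorem persists if the class of travelling pairs is enlarged without changing $\mathcal A$. Indeed, each new competitor costs at least $\mathcal A$, and the old competitors remain available. For example, one may admit all absolutely continuous paths whenever the minimizers are classical solutions of the Euler–Lagrange equation.

## 5 Rational travelling pairs

Call a Lipschitz curve $\omega:[0,1]\to\mathbb R^n$ a **rational polygon** if $(0,1)$ is covered by countably many intervals on each of which $\omega_t=\alpha+t\beta$ for some $\alpha,\beta\in\mathbb Q^n$. Corners may accumulate at $0$ and $1$, so the endpoints need not be rational.

**One velocity field.** Set
$$u_t(\alpha+t\beta)=\beta\qquad(t\notin\mathbb Q,\quad \alpha,\beta\in\mathbb Q^n), \tag{5}$$
and $u=0$ elsewhere.

**Proposition 5.1.** *The field $u$ is well defined and Borel. Every rational polygon satisfies $\dot\omega_t=u_t(\omega_t)$ for almost every $t$.*

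In other words, distinct rational lines meet only at rational times, and these times contribute nothing to the integrals.

**One list of paths.** Countably many polygons per pair of endpoints suffice to compute the path action.

**Proposition 5.2.** *Assume (R1). There are Borel maps $(t,a,b)\mapsto P^i_t(a,b)$, $i\in\mathbb N$, each giving a rational polygon from $a$ to $b$, such that for every Lagrangian satisfying (R2), the functions $J(P^i(a,b))$ are Borel and*
$$\mathcal A(a,b)=\inf_iJ(P^i(a,b)).$$

In particular, $\mathcal A$ and $\mathcal A_\varepsilon$ are Borel. The theorem follows by letting each pair take the first nearly optimal polygon in the list. The resulting family competes in both (3) and (4), at the same cost.

## 6 Conclusion and discussion

Rational polygons approximate the path action and share one velocity field. These two facts give the static–dynamic equivalence and the BB bound. The construction concerns optimal values, which is all the theorem asserts. Its field is discontinuous and its intermediate measures are atomic, so the averaged velocity remains the appropriate target for flow matching.

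## A Proofs

The two propositions are proved in A.2 and A.3, independently of the theorem.

### A.1 Proof of Theorem 4.1

Since $J(W)\ge\mathcal A$, we have $\mathrm{QOT}_D\ge\mathrm{QOT}_S$. It remains to bound both $\mathrm{QOT}_D$ and $\mathrm{QOT}_{BB}$ by $\mathbb E_\gamma\mathcal A$, for each $\gamma$ with $\mathbb E_\gamma\mathcal A<\infty$.

Fix $0<\varepsilon\le1$. By (R3), $\mathcal A_\varepsilon$ is integrable. Apply Proposition 5.2 to $\mathcal L+\varepsilon|v|$, and let $W(a,b)$ be the first polygon in the list for which
$$J(W)+\varepsilon\int_0^1|\dot W_t|\,dt<\mathcal A_\varepsilon(a,b)+\varepsilon. \tag{6}$$
On the null set where $\mathcal A_\varepsilon=\infty$, put $W_t=a$. Each index is chosen on a Borel set, so $W$ is a family of travelling pairs.

Let $\pi_t$ be the law of $W_t$. This is a weakly continuous curve from $\mu_0\otimes\mu_0$ to $\mu_1\otimes\mu_1$. By Proposition 5.1, $\dot W_t=u_t(W_t)$ for almost every $t$. Hence $(\pi,u)$ has action exactly $\mathbb E_\gamma J(W)$, and its flux is finite by (6). Taking expectations in the chain rule
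$$\varphi_1(b)-\varphi_0(a)=\int_0^1(\partial_t\varphi_t+u_t\cdot\nabla\varphi_t)(W_t)\,dt \tag{7}$$
gives (1). Therefore
$$\max\{\mathrm{QOT}_D,\mathrm{QOT}_{BB}\}\le\mathbb E_\gamma J(W)\le\mathbb E_\gamma\mathcal A_\varepsilon+\varepsilon .$$
Every path has finite length, so $\mathcal A_\varepsilon\downarrow\mathcal A$ as $\varepsilon\downarrow0$. By dominated convergence, the right side tends to $\mathbb E_\gamma\mathcal A$. ∎

### A.2 Proof of Proposition 5.1

Suppose $\alpha+t\beta=\alpha'+t\beta'$ with rational vectors and $\beta\ne\beta'$. A coordinate in which $\beta$ and $\beta'$ differ shows that $t$ is rational. So (5) is unambiguous.

The field takes countably many values, and each nonzero value is taken on a countable union of lines with their rational times removed. Thus $u$ is Borel. On an interval where $\omega_t=\alpha+t\beta$, we have $\dot\omega_t=\beta=u_t(\omega_t)$ at every irrational interior time. ∎

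### A.3 Proof of Proposition 5.2

**The list.** By (R1), the rational points of $\Omega$ are dense in $\Omega$. Enumerate them, and let $[w]_k$ be the first one within $k^{-2}$ of $w\in\Omega$. This is a Borel function of $w$.

For each $m\ge4$ and each tuple $p_2,\dots,p_{m-2}$ of rational points of $\Omega$, interpolate linearly between the nodes
$$[a]_k\ \text{ at time }\tfrac1k,\qquad p_j\ \text{ at time }\tfrac jm,\qquad [b]_k\ \text{ at time }1-\tfrac1k,$$
where $k\ge m$ and $2\le j\le m-2$. Assign the values $a$ and $b$ at times $0$ and $1$. On the pieces outside $[\frac1m,1-\frac1m]$, the speed is at most $2k^{-2}\cdot k(k+1)\le3$. So the curve is Lipschitz, and it is a rational polygon from $a$ to $b$.

There are countably many tuples, and they give the Borel maps $P^i$. If $\Omega$ is convex, the polygons stay in $\Omega$. If $\Omega$ is open, staying in $\Omega$ is the Borel condition $\inf_{t\in\mathbb Q\cap[0,1]}\operatorname{dist}(P^i_t,\Omega^c)>0$. Hence $J(P^i(a,b))$ is Borel by Tonelli's theorem.

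**The infimum.** Clearly $\mathcal A\le\inf_iJ(P^i)$. Conversely, let $\omega$ be a $K$-Lipschitz path from $a$ to $b$, and let $\omega^m$ be the polygon with $p_j=[\omega_{j/m}]_m$. Its speed is at most $2K+3$, and it is within $m^{-2}$ of $\omega$ at these nodes. Thus $\omega^m\to\omega$ uniformly, and by (R1) it lies in $\Omega$ for large $m$.

Let $t$ be an irrational time at which $\omega$ is differentiable. For large $m$, with $j=\lfloor mt\rfloor$,
$$\dot\omega^m_t=m\,(\omega_{(j+1)/m}-\omega_{j/m})+O(1/m)\longrightarrow\dot\omega_t .$$
By uniform convergence, the images of $\omega$ and of all $\omega^m$ with $m$ large form a compact subset of $\Omega$. The speeds are uniformly bounded, so by (R2) the integrands $\mathcal L(t,\omega^m_t,\dot\omega^m_t)$ are too. Fatou's lemma and upper semicontinuity give $\limsup_mJ(\omega^m)\le J(\omega)$. Hence $\inf_iJ(P^i)\le\mathcal A$. ∎

## B Relations to other works

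### B.1 The Lagrangians of Ying et al.

**Kinetic energy with interaction.** Put $q=x-y$. The Lagrangian $\frac12|v|^2+\lambda\Phi(q,\dot q)$, with $\lambda\ge0$, satisfies (R2) and (R3) whenever $\Phi$ is finite, nonnegative and upper semicontinuous.

This includes their principal choice $\Phi=\left(\frac d{dt}|q_t|\right)^2$. Read as a squared right derivative, it equals $(q\cdot\dot q)^2/|q|^2$ for $q\ne0$ and $|\dot q|^2$ for $q=0$. It is upper semicontinuous by the Cauchy–Schwarz inequality.

**GW-OT and its inner-product variant.** The Lagrangians $\left(\frac d{dt}|q_t|\right)^2$ and $\left(\frac d{dt}\langle x_t,y_t\rangle\right)^2$ satisfy (R2). They are bounded by $|\dot q|^2$ and by $2|\dot x|^2|y|^2+2|x|^2|\dot y|^2$, respectively. Suppose $\mathcal X$ is convex and the marginals have finite second moments. Testing $\mathcal A_1$ on straight segments, and using the independence of the two particles, gives (R3).

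Ying et al. observe in their Appendix D.2.1 that the inner-product action may fail to be attained when $d=1$. Their proof assumes attainment, while ours includes this case.

### B.2 The averaging proof

The earlier argument starts from a Borel family $W$ of minimizers with integrable speed and integrable Lagrangian. Then $J(W)=\mathcal A$ gives the equality. For the inequality, take an independent uniform time $T$ and define
$$\bar u_T(W_T)=\mathbb E[\dot W_T\mid T,W_T].$$
The chain rule and the tower property give (1) for $\bar u$ and the laws of $W_t$, which is the marginalization theorem. If $\mathcal L$ is convex in $v$, Jensen's inequality for the conditional law of $\dot W_T$ bounds the action of this flow by $\mathbb E_\gamma J(W)$.

This is brief once its inputs are granted. The simplification in Appendix A is that it needs none of them.

| Task | Averaging proof | This proof |
|---|---|---|
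| Choose paths | Minimizers and a measurable selection | First good entry of a list |
| Define the field | Disintegration of measures | Formula (5) |
| Verify the continuity equation | Marginalization theorem | Chain rule alone |
| Compare the actions | Convexity and Jensen's inequality | They are equal |

Given convexity and such a family $W$, the averaging argument above also covers irregular settings outside Section 4.2. Examples are an arbitrary Borel domain, a Lagrangian that is merely Borel or is unbounded below, and absolutely continuous minimizers whose action Lipschitz paths cannot approach. We claim no simplification in those settings.
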